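\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\defi}{\stackrel{\triangle}{=}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\Code}{\mathcal{C}}

\title{Approximate Model Counting, Minimum Distance\\
and Disjoint XOR Blocks:\\ Tight Bounds at Constant Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based counters test whether a formula over $m$ variables has about
$2^s$ models by adding random XOR constraints to it. Boreale and Gorla showed
that a lower bound $d$ on the Hamming distance between models allows one to
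shorten the constraints. We show that a large distance also allows one to
break them into small blocks that share no variable, and we determine how far
this can go. Assume that $s/m$ is bounded away from $0$ and $1$, that $d/m$ is
below a small constant, and that $r=\frac dm\log\frac md$ is at least
$m^{-1/2}$. For constraints drawn independently of the formula, the optimal
block size is $\Theta(r^{-2}\log(2mr^2))$ and the optimal treewidth is
$\Theta(r^{-1}\log(2mr^2))$. Both are $\Theta(\log m)$ when $d$ is linear in
$m$. The upper bounds use constraints of expected length $O(\log m)$, while the
lower bounds allow any length and auxiliary variables. Finally, we prove that
the customary variance criterion cannot detect this gain: under the same
assumptions, meeting it requires treewidth $\Omega(m)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting asks for the number $\#\phi$ of assignments that satisfy a
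Boolean formula $\phi(y_1,\ldots,y_m)$. The exact problem is \#P-complete, but
an estimate within a constant factor is often enough, for instance when one
measures the information leaked by a program. The standard way to obtain such
an estimate \cite{VV86,GSS06,CMV13} is to conjoin $\phi$ with $s$ random XOR
constraints and call a SAT solver. The answer indicates on which side of $2^s$
the count lies.

XOR constraints are a burden for the solver, and much work has gone into making
them shorter \cite{EGSS14,ZCSE16,AT17,MA20}. Boreale and Gorla \cite{BG19}
linked this question to the minimum Hamming distance $d$ between the models of
$\phi$. They call a density of constraints \emph{feasible} if the variance of
the number of surviving models is below the squared mean, and they prove a
bound on the variance that improves as $d$ grows. They also propose to create
distance, where there is none, by encoding the models with a linear code.

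Length is only one source of difficulty. Short XOR constraints can still be
hard for clause-based reasoning, because of the way they overlap. General XOR
systems have no polynomial-size CNF representation on which unit propagation
finds all implied literals \cite{GK14}, whereas Gauss--Jordan elimination on
systems of bounded treewidth can be simulated by unit propagation \cite{LJN13}.
So we ask how far minimum distance can simplify the system as a whole. We use
two measures: the \emph{block size}, which is the largest number of variables
$y_i$ in a connected component of the system, and the treewidth.

We determine both, up to constant factors, for constraints that are drawn
without looking at $\phi$. We assume that the rate $R=s/m$ is bounded away from
$0$ and $1$, that $d/m$ is below a small constant, and that
$r=\frac dm\log\frac md\geq m^{-1/2}$ (Section~\ref{sec:two}). The optimal
values are as follows.

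\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
{\bf\em Distance} & {\bf\em Block size} & {\bf\em Treewidth}\\
\hline
any $d$ as above & $\Theta(r^{-2}\log(2mr^2))$ & $\Theta(r^{-1}\log(2mr^2))$\\
$d=m^a$, with $\frac12<a<1$ fixed & $\Theta((m/d)^2/\log m)$ & $\Theta(m/d)$\\
$d=\Theta(m)$ & $\Theta(\log m)$ & $\Theta(\log m)$\\
\hline
\end{tabular}
\end{center}

The construction (Section~\ref{sec:three}) shuffles the variables, cuts them
into chunks, and draws the sparse constraints of \cite{BG19} inside each chunk.
For optimal treewidth, it draws them inside pairs of adjacent chunks. The
constraints have expected length $O(\log m)$, and the error bound is
arbitrarily close to the usual one for dense constraints. At linear distance,
the whole system can thus be written as a polynomial-size CNF, with no new
variables, on which unit propagation is complete.

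The reason why distance helps is the following. A random chunk of $W$ variables
receives about $RW$ constraints, so it must carry about $RW$ bits of entropy.
If the models form a subcube, the chunk carries this amount only on average,
with fluctuations of order $\sqrt W$, and about half of the chunks fall short.
We show that minimum distance forces a surplus of order $rW$. This beats the
fluctuations in all chunks once $W$ exceeds $r^{-2}$ by a logarithmic factor.

The matching lower bounds (Section~\ref{sec:four}) hold for any number of
constraints, of any length, and with auxiliary variables. They imply that
blocks of size $\Omega(m)$ are needed when $r<m^{-1/2}$. They also show that a
linear encoding cannot replace a distance that the formula does not have.
Moreover, we prove that the variance criterion of \cite{BG19} forces treewidth
$\Omega(m)$ throughout our range. At linear distance, the gap between what is
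correct and what this criterion can certify is therefore exponential. Related
work is discussed in Section~\ref{sec:five}.

\section{A general setting}\label{sec:two}

We identify a formula with its set of models $S\subseteq\FF^m$, and say that
$S$ has \emph{distance} $d$ if distinct models differ in at least $d$ places.
We write $[m]=\{1,\ldots,m\}$, $\log$ for $\log_2$, and $H$ for both Shannon
entropy and the binary entropy function.

\subsection{Decision schemes}

An \emph{XOR system} $\Gamma$ is a finite list of affine equations over $\FF$
in $y_1,\ldots,y_m$ and, possibly, some auxiliary variables. Let
$\Sol(\Gamma)\subseteq\FF^m$ be the projection of its solution set on $y$, and
let
\[
T\defi|S\cap\Sol(\Gamma)|.
\]
One call to a SAT solver tells whether $T=0$. The next definition is the
requirement that \cite{BG19} places on a decision algorithm, stated for one
threshold $s$ and an arbitrary distribution of constraints.

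\begin{definition}[decision scheme]
Let $\alpha,\beta>1$ and $0<\delta<\frac12$. A distribution over XOR systems is
an \emph{$(\alpha,\beta,\delta)$-decision scheme for $(m,s,d)$} if, for every
$S\subseteq\FF^m$ of distance $d$:
\begin{enumerate}
\item $|S|>2^{s+\beta}$ implies $\Pr(T=0)\leq\delta$;
\item $|S|<2^{s-\alpha}$ implies $\Pr(T>0)\leq\delta$.
\end{enumerate}
\end{definition}

We call a distribution \emph{unbiased} if every $x\in\FF^m$ lies in
$\Sol(\Gamma)$ with probability $2^{-s}$. This is the case for $s$ constraints
on $y$ with independent uniform right-hand sides. For an unbiased distribution,
$\E[T]=\mu_s\defi|S|2^{-s}$, and Markov's inequality gives the second condition
whenever $\delta\geq2^{-\alpha}$.

\subsection{Block size and treewidth}

The \emph{incidence graph} of $\Gamma$ has a vertex for each variable and each
constraint, and joins every constraint to the variables in it. We write
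$\tw(\Gamma)$ for its treewidth, and $\bs(\Gamma)$ for the largest number of
variables $y_i$ in one of its connected components. Both measures concern
$\Gamma$ alone, not its conjunction with the formula.

Fix $\gamma\in(0,\frac12)$, and let $\gamma_0\leq\frac18$ be a small positive
constant that depends only on $\gamma$; the conditions on it appear in
Section~\ref{sec:four}. Our standing assumptions are that $m$ is large enough
and that
\begin{equation}\label{eq:range}
R\defi\frac sm\in[\gamma,1-\gamma],\qquad d\leq\gamma_0m,\qquad
r\defi\frac dm\log\frac md\geq\frac1{\sqrt m}.
\end{equation}
In particular, $d\geq3$ and $r<1$. We let
\[
Q\defi mr^2\geq1,\qquad \Lambda\defi\log(2Q)\geq1,\qquad
B^*\defi\frac\Lambda{r^2},\qquad w^*\defi\frac\Lambda r.
\]
Since $\log(2m)=\Lambda+2\log(1/r)\leq3\Lambda/r$, we have
\begin{equation}\label{eq:order}
\tfrac13\log m\leq w^*\leq B^*\leq2m,\qquad w^*=O(\sqrt m).
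\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.
These constants, the asymptotic notation, and the meaning of `large enough' may
depend on $\gamma$ and on the fixed slack and error parameters. They never
depend on $s$, $d$ or $S$.

\section{Counting with disjoint blocks of XORs}\label{sec:three}

Given an integer $W\leq m$, let $q=\lfloor m/W\rfloor$. For $j\in[q]$, define
\[
I_j\defi\left\{\left\lfloor\tfrac{(j-1)m}q\right\rfloor+1,\ldots,
\left\lfloor\tfrac{jm}q\right\rfloor\right\},\qquad
s_j\defi\left\lfloor\tfrac{js}q\right\rfloor-
\left\lfloor\tfrac{(j-1)s}q\right\rfloor .
\]
The \emph{chunks} $I_j$ partition $[m]$ and have size between $W$ and $2W$.
Moreover, $\sum_js_j=s$, and over any run of consecutive indices the sums
$\sum s_j$ and $R\sum|I_j|$ differ by at most $2$.

\begin{definition}[block and ring distributions]
Let $\lambda\in(0,\frac12]$. Choose a uniformly random permutation $\pi$ of
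$[m]$, and then, for each $j\in[q]$, a group of $s_j$ constraints. The
\emph{scope} of group $j$ is $\pi(I_j)$ in the \emph{block distribution}, and
$\pi(I_j\cup I_{j+1})$ in the \emph{ring distribution}, where $I_{q+1}=I_1$.
Each constraint contains each variable of its scope with probability $\lambda$
and has a uniform right-hand side. All these choices are independent.
\end{definition}

Both distributions are unbiased, and their constraints have expected length at
most $4\lambda W$. The first has $\bs(\Gamma)\leq2W$. The second has
$\tw(\Gamma)\leq6W$: take a path of bags, each consisting of
$\pi(I_1\cup I_j\cup I_{j+1})$ and one constraint of group $j$.

The proof of correctness goes as follows. Lemma~\ref{lem:surplus} turns
distance into a surplus of entropy, and Lemma~\ref{lem:core} shows that a
random set of variables collects this surplus. Lemma~\ref{lem:boundary} bounds
the fluctuations at scales where the surplus is too small to matter.
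Lemma~\ref{lem:spread} combines the two into a statement about all unions of
intervals at once, which holds after a few models are discarded.
Theorem~\ref{th:upper} applies the second moment method to the models that
remain.

\begin{lemma}\label{lem:surplus}
There is $\kappa_0>0$, depending only on $\gamma$, with the following property.
Let $1\leq n\leq m$, let $S'\subseteq\FF^n$ have distance $d$ and
$\log|S'|\geq\gamma n/2$, and let $X$ be uniform on $S'$. Then
\[
\sum_{i=1}^nH(X_i)\geq\log|S'|+\kappa_0rn.
\]
\end{lemma}

\begin{proof}
Since $|S'|\geq2$, we have $n\geq d$. Let $\sigma=\sum_iH(X_i)-\log|S'|\geq0$
and $t=\lfloor(d-1)/2\rfloor\geq d/4$. If we erase the $t$ coordinates of
largest entropy, the others still determine $X$. So $\sigma$ is at least the
sum of these $t$ entropies, and therefore
\begin{equation}\label{eq:singleton}
\sigma\geq\gamma t/2.
\end{equation}
Next we claim that
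\begin{equation}\label{eq:hamming}
\sigma\geq t\log(en/d)-Ct.
\end{equation}
The set $I=\{i:H(X_i)\geq\gamma/4\}$ has at least $\gamma n/4$ elements. If
$t>|I|$, then $n/d\leq2/\gamma$ and \eqref{eq:hamming} is trivial. Otherwise,
let $N$ be a uniform vector of weight $t$ supported in $I$, independent of $X$.
Since $2t<d$, the sum $X+N$ determines $X$ and $N$. Hence
\[
\log|S'|+\log\binom{|I|}t=H(X+N)\leq\sum_iH(X_i+N_i).
\]
For $i\in I$, adding $N_i$ changes $\Pr(X_i=1)$ by at most $t/|I|$, and $|H'|$
is bounded by a constant at $\Pr(X_i=1)$. By concavity,
$H(X_i+N_i)\leq H(X_i)+Ct/|I|$. The other coordinates are unchanged. Thus
$\sigma\geq t\log(|I|/t)-Ct$, which gives \eqref{eq:hamming}.

By \eqref{eq:singleton} and \eqref{eq:hamming}, $\sigma\geq c\,d\log(en/d)$.
The function $u\log(e/u)$ is increasing on $(0,1]$, so
$\sigma/n\geq c\frac dm\log\frac{em}d\geq cr$.
\end{proof}

From now on, $\kappa\defi\min(\kappa_0/3,\gamma/2)$. The \emph{surprisal} of a
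random bit is $h=-\log p$, where $p$ is the probability of the value it takes.
Its mean is the entropy of the bit. Since $\E[2^{h/2}]\leq\sqrt2$ and
$e^{1/4}<\sqrt2$, every bit satisfies
\begin{equation}\label{eq:surprisal}
\E[h^2e^{h/4}]\leq C.
\end{equation}
For $x\in S$ and $V\subseteq[m]$, let $S[x,V]$ be the set of models that agree
with $x$ on $V$.

\begin{lemma}\label{lem:core}
Let $S$ have distance $d$ and $|S|\geq2^s$. Let $x$ be uniform on $S$, and let
$V$ be an independent uniform $k$-subset of $[m]$, with $k<m$. Then, for all
$z\geq0$,
\[
\Pr\left(\log\frac{|S[x,V]|}{|S|}+Rk+\kappa r\frac{k(m-k)}m\geq z\right)
\leq4Qe^{-crz}.
\]
\end{lemma}

\begin{proof}
Reveal the elements of $V$, with their values in $x$, one at a time in random
order. Let $S_j$ be the set of models consistent with the first $j$ steps.
Given these steps, $x$ is uniform on $S_j$, and the next variable is
independent of $x$ and uniform among the remaining $m-j$. Put
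\[
\nu=\kappa r\frac{m-k}m,\qquad Y_j=\log\frac{|S_j|}{|S|}+(R+\nu)j.
\]
We must bound $\Pr(Y_k\geq z)$. The increment $\xi=Y_{j+1}-Y_j$ equals
$R+\nu-h$, where $h$ is the conditional surprisal of the new bit. So $\xi\leq2$
and, by \eqref{eq:surprisal}, $\E_j[\xi^2]\leq C$. Here $\E_j$ is the
expectation given the first $j$ steps.

Suppose that $j<k$ and $Y_j\geq0$. Since $\nu j\leq\kappa r(m-j)$,
\[
\log|S_j|\geq R(m-j)-\nu j\geq(R-\kappa r)(m-j)\geq\gamma(m-j)/2.
\]
On the unrevealed variables, $S_j$ still has distance $d$. By
Lemma~\ref{lem:surplus}, $\E_j[h]\geq R-\kappa r+3\kappa r$. Hence
$\E_j[\xi]\leq-\kappa r$ whenever $Y_j\geq0$.

Let $\psi(y)=e^{\theta y^+}-\theta y^+$, where $y^+=\max(y,0)$ and
$0<\theta\leq r$. Then $\psi'(y)=\theta(e^{\theta y^+}-1)$, which vanishes for
$y\leq0$, and $\psi''(y)\leq\theta^2e^{\theta y^+}$ for $y\neq0$. By Taylor's
formula and $\xi\leq2$, for either sign of $Y_j$,
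\[
\E_j[\psi(Y_{j+1})]\leq\psi(Y_j)-\kappa r\theta\,(e^{\theta Y_j^+}-1)
+C\theta^2e^{\theta Y_j^+}.
\]
Choose $\theta=cr$ with $C\theta\leq\kappa r$. The right-hand side is then at
most $\psi(Y_j)+\kappa r\theta$, so $\E[\psi(Y_k)]\leq1+mr^2\leq2Q$. Finally,
$\psi$ is nondecreasing and $\psi(z)\geq e^{\theta z}/2$, so the claim follows
from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $x$ be uniform on a nonempty $S'\subseteq\FF^n$. Let $h_i$ be the surprisal
of $x_i$ given $x_1,\ldots,x_{i-1}$, and let $\bar h=\frac1n\log|S'|$. If $V$
is an independent uniform $k$-subset of $[n]$ and $0<\theta\leq\frac14$, then
\[
\E\Big[\exp\Big(\theta\sum_{i\in V}(\bar h-h_i)\Big)\Big]\leq e^{C\theta^2k}.
\]
\end{lemma}

\begin{proof}
By the chain rule, $\sum_ih_i=n\bar h$ for every $x$. Let
$\omega(u)=e^{-u}-1+u$, so that $0\leq\omega(u)\leq\min(u,u^2)$ for $u\geq0$.
For fixed $x$, Maclaurin's inequality gives
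\[
\E_V\Big[\prod_{i\in V}e^{-\theta h_i}\Big]
\leq\Big(\frac1n\sum_ie^{-\theta h_i}\Big)^k
\leq\exp\Big(-\theta k\bar h+\frac kn\sum_i\omega(\theta h_i)\Big).
\]
By $e^u\leq1+ue^u$ and \eqref{eq:surprisal}, the expectation of
$\exp(\frac kn\omega(\theta h_i))$ given $x_1,\ldots,x_{i-1}$ is at most
$1+C\theta^2k/n$. Apply this bound for $i=n,\ldots,1$ in turn.
\end{proof}

\begin{lemma}\label{lem:spread}
For every $\varepsilon>0$ there is $\Delta=O(w^*)$ with the following property.
Let $S$ have distance $d$ and $|S|\geq2^s$. Then each permutation $\pi$ can be
given a set $S_\pi\subseteq S$ so that:
\begin{enumerate}
\item $\E_\pi|S_\pi|\geq(1-\varepsilon)|S|$;
\item if $U\subsetneq[m]$ is a union of at most $a$ intervals, where $a\geq1$,
then every assignment to the variables in $\pi(U)$ extends to at most
\[
|S|\cdot2^{-R|U|-\kappa r|U|(m-|U|)/m+a\Delta}
\]
elements of $S_\pi$.
\end{enumerate}
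\end{lemma}

\begin{proof}
Let $\ell$ be the power of two with $\frac1{2r^2}<\ell\leq\frac1{r^2}$; note
that $\ell\leq m$. A \emph{dyadic interval} is a subset of $[m]$ of the form
$\{u2^j+1,\ldots,(u+1)2^j\}$. Every interval is the disjoint union of a
possibly empty run of consecutive dyadic intervals of length $\ell$, and at
most two dyadic intervals of each length $2^j<\ell$. So a set $U$ as in the
statement is a disjoint union
\begin{equation}\label{eq:dyadic}
U=K\cup\bigcup_{2^j<\ell}G_j,
\end{equation}
where $K\neq[m]$ consists of at most $a$ such runs, and $G_j$ of at most $2a$
dyadic intervals of length $2^j$. Put $N_j=2m/2^j\geq4$. Given $a$, there are
at most $(2m/\ell)^{2a}\leq(4Q)^{2a}$ choices of $K$, and at most $N_j^{4a}$
choices of the disjoint pair $(K,G_j)$.

For $x\in S$, write $S^K=S[x,\pi(K)]$ and $n=m-|K|$, and let
\[
L_K=\log\frac{|S^K|}{|S|}+R|K|,\qquad \bar h^K=\frac{\log|S^K|}n.
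\]
For $i\notin\pi(K)$, let $h^K_i$ be the surprisal of $x_i$ under the uniform
distribution on $S^K$, given the variables of smaller index. We put $x$ in
$S_\pi$ if, for all $a\geq1$ and all the choices counted above,
\begin{align}
L_K&\leq-\kappa r|K|n/m+C_1aw^*,\label{eq:good1}\\
\sum_{i\in\pi(G_j)}(\bar h^K-h^K_i)&\leq C_1a\,2^{j/2}\log N_j,
\label{eq:good2}
\end{align}
where $C_1$ is a large constant.

For the first item, let $x$ and $\pi$ be uniform and independent. By
Lemma~\ref{lem:core}, some instance of \eqref{eq:good1} fails with probability
at most
\[
\sum_{a\geq1}(4Q)^{2a+1}e^{-cC_1a\Lambda}.
\]
Now fix $(K,G_j)$, and condition on the restriction of $\pi$ to $K$ and on the
values of $x$ on $\pi(K)$. Then $x$ is uniform on $S^K$, and $\pi(G_j)$ is an
independent uniform subset of the other variables, of size
$|G_j|\leq2a2^j$. By Lemma~\ref{lem:boundary} with $\theta=2^{-j/2}/4$, some
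instance of \eqref{eq:good2} fails with probability at most
\[
\sum_j\sum_{a\geq1}N_j^{4a}\exp\big(Ca-\tfrac14C_1a\log N_j\big).
\]
We have $4Q\leq4^\Lambda$, and the $N_j$ form a geometric progression with
terms at least $4$. So both sums are at most $\varepsilon/2$ when $C_1$ is
large enough.

For the second item, fix $\pi$, a set $U$ decomposed as in \eqref{eq:dyadic},
and an assignment to $\pi(U)$. All models $x$ that extend this assignment have
the same $S^K$. For such an $x$, let
\[
\iota(x)=\log\frac{|S|}{|S^K|}+\sum_{i\in\pi(U\setminus K)}h_i^K.
\]
By the chain rule, $2^{\iota(x)}/|S|=\prod_{i\notin\pi(U)}2^{-h_i^K}$. This is
the probability of producing $x$ by the following process: visit the variables
outside $\pi(K)$ by increasing index, set those in $\pi(U)$ as prescribed, draw
the others from their conditional distributions in $S^K$, and abort if no
consistent model is left. Therefore
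\begin{equation}\label{eq:kraft}
\sum_x2^{\iota(x)}\leq|S|.
\end{equation}

Suppose now that $x\in S_\pi$. From $|S|\geq2^s$ we get
$\bar h^K\geq R+L_K/n$. Moreover,
$\sum_j2^{j/2}\log N_j=O(\sqrt\ell\log(4m/\ell))=O(w^*)$. Using first
\eqref{eq:good2} and then \eqref{eq:good1}, we obtain
\begin{align*}
\iota(x)&\geq R|K|-L_K+(R+L_K/n)(|U|-|K|)-O(aw^*)\\
&=R|U|-L_K\,\frac{m-|U|}n-O(aw^*)\\
&\geq R|U|+\kappa r\,\frac{|K|(m-|U|)}m-O(aw^*).
\end{align*}
Since $|K|\geq|U|-2a\ell$ and $r\ell\leq w^*$, we may replace $|K|$ by $|U|$ in
the last line. Together with \eqref{eq:kraft}, this proves the claim.
\end{proof}

\begin{theorem}[upper bound]\label{th:upper}
Assume \eqref{eq:range} and fix $\varepsilon>0$. There are a block distribution
with $\bs(\Gamma)=O(B^*)$ and a ring distribution with $\tw(\Gamma)=O(w^*)$,
both with constraints of expected length $O(\log m)$, such that
\[
\Pr(T=0)\leq\frac1{1+\mu_s}+\varepsilon
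\]
for every $S$ of distance $d$ with $|S|\geq2^s$.
\end{theorem}

\begin{proof}
Take $\Delta$ and $S_\pi$ from Lemma~\ref{lem:spread}, applied with
$\varepsilon/2$. Fix $\eta\in(0,1)$ with $2H(\eta/2)\leq\gamma/8$, and let
$C_2=\max(1/\eta,12/\gamma)$. For a large constant $C_3$, set
\[
W=\begin{cases}\min(m,\lceil C_3B^*\rceil)&\text{(block)}\\
\lceil C_3w^*\rceil&\text{(ring)}\end{cases}
\qquad\qquad\lambda=\frac{C_2\log m}W.
\]
By \eqref{eq:order}, we may assume $\frac{16}\gamma\log m\leq W\leq m$,
$\lambda\leq\frac12$ and $s_j\geq\gamma W/2$. The claims on block size,
treewidth and length are immediate.

Fix $\pi$, and write the system as $My=b$. If $v\in\FF^m$ has $u$ ones in the
scope of a constraint, the corresponding entry of $Mv$ is zero with probability
\[
f(u)=\frac{1+(1-2\lambda)^u}2\leq2^{-\min(\lambda u,1)/2},
\]
and $f$ is nonincreasing. Let $v_j$ be the weight of $v$ on $\pi(I_j)$. We call
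chunk $j$ \emph{light} if $v_j\leq\eta W$, and \emph{heavy} otherwise. For
$u>\eta W$ we have $f(u)\leq(1+m^{-2})/2$. A chunk has at most
$2^{2WH(\eta/2)}\leq2^{\gamma W/8}$ light patterns. The sum of $f(v_j)^{s_j}$
over these patterns, which we call $Z_j$, satisfies
\[
Z_j\leq1+\sum_{u\geq1}m^u2^{-\gamma\lambda Wu/4}+2^{\gamma W/8}2^{-\gamma W/4}
=1+O(m^{-2}).
\]
Hence $\prod_jZ_j=1+o(1)$.

We claim that, for every $x\in S_\pi$,
\begin{equation}\label{eq:coll}
\sum_{x'\in S_\pi}\Pr\big(M(x+x')=0\big)\leq(1+o(1))(1+\mu_s).
\end{equation}
Group the terms by the set $J\subseteq[q]$ of light chunks of $v=x+x'$. The
terms with $J=[q]$ contribute at most $\prod_jZ_j=1+o(1)$. Those with
$J=\emptyset$ contribute at most $|S|2^{-s}(1+m^{-2})^s=(1+o(1))\mu_s$. If
$q=1$, there are no other terms.

Any other $J$ consists of $a\geq1$ maximal arcs of the cycle $1,\ldots,q$. The
set $U=\bigcup_{j\in J}I_j$ is a union of at most $2a$ intervals, and both $U$
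and its complement contain at least $a$ chunks. Thus
\[
\sum_{j\in J}s_j\leq R|U|+4a,\qquad\frac{|U|(m-|U|)}m\geq\frac{aW}2.
\]
Let $J'\subseteq J$ be the set of groups whose scope has only light chunks. In
the block case $J'=J$. In the ring case $J'$ omits the last index of each arc,
so $|J\setminus J'|=a$. In both cases
\[
\Pr(Mv=0)\leq(1+o(1))\,2^{-s}\prod_{j\in J'}2^{s_j}f(v_j)^{s_j}.
\]
We sum over the patterns of $v$ on $\pi(U)$, and bound the number of $x'$ with
a given pattern by Lemma~\ref{lem:spread}. The contribution of $J$ is at most
\begin{multline*}
(1+o(1))\,\mu_s\,2^{-R|U|-\kappa raW/2+2a\Delta}\;
2^{|J\setminus J'|\gamma W/8}\prod_{j\in J'}2^{s_j}Z_j\\
\leq(1+o(1))\,\mu_s\,
2^{a(2\Delta+4)-\kappa raW/2-3|J\setminus J'|\gamma W/8}.
\end{multline*}
In the block case, $q>1$ implies $rW\geq C_3w^*$. In the ring case,
$|J\setminus J'|W\geq C_3aw^*$. Since $\Delta+\log m=O(w^*)$, in both cases the
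last exponent is at most $-3a\log m$ when $C_3$ is large enough. At most
$m^{2a}$ sets $J$ have $a$ arcs, so all these sets together contribute
$o(\mu_s)$. This proves \eqref{eq:coll}.

Let $T'=|S_\pi\cap\Sol(\Gamma)|\leq T$. Given $\pi$, we have
$\E[T']=|S_\pi|2^{-s}$. Since $b$ is uniform, \eqref{eq:coll} gives
$\E[T'^2]\leq(1+o(1))(1+\mu_s)\E[T']$. By the Cauchy--Schwarz inequality,
\[
\Pr(T>0\mid\pi)\geq(1-o(1))\frac{|S_\pi|2^{-s}}{1+\mu_s}.
\]
Averaging over $\pi$ yields
$\Pr(T>0)\geq(1-\varepsilon/2-o(1))\frac{\mu_s}{1+\mu_s}$, as required.
\end{proof}

The term $1/(1+\mu_s)$ is the bound that the second moment method gives for
dense constraints, so essentially nothing is lost in accuracy.

\begin{corollary}\label{cor:upper}
Assume \eqref{eq:range}, and fix $\alpha,\beta>1$ and
$\max\big(2^{-\alpha},\frac1{1+2^\beta}\big)<\delta<\frac12$.
\begin{enumerate}
\item For small enough $\varepsilon$, both distributions of
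Theorem~\ref{th:upper} are $(\alpha,\beta,\delta)$-decision schemes for
$(m,s,d)$.
\item If $d=\Omega(m)$, every system drawn from the block distribution is
equivalent to a CNF over $y$, of size polynomial in $m$, on which unit
propagation finds all conflicts and implied literals.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item follows from the theorem, since both distributions are unbiased.
For the second, each group involves $O(\log m)$ variables, and so has at most
$3^{O(\log m)}$ prime implicates. Take all of them. The groups share no
variable, so every non-tautological clause implied by $\Gamma$ contains one of
these clauses.
\end{proof}

\section{Lower bounds}\label{sec:four}

Since $m/d\geq8$, at most $(em/d)^d\leq2^{3rm/2}$ vectors have weight less than
$d$. By the Gilbert--Varshamov argument, there is a linear code
$\Code\subseteq\FF^m$ of distance $d$ and codimension at most $2rm$. We fix
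such a code for the whole section.

\subsection{Splitting a system into pieces}

If $\Gamma$ is satisfiable, $\Sol(\Gamma)$ is an affine subspace. Let $D$ be
the space of linear forms in $y$ that are constant on it, and let $k=\dim D$,
so that $|\Sol(\Gamma)|=2^{m-k}$. For $P\subseteq[m]$, let $D_P$ consist of the
forms in $D$ that are supported in $P$, and let $k_P=\dim D_P$.

\begin{lemma}\label{lem:split}
Let $\Gamma$ be satisfiable, $\ell\in[m]$ and $w\geq0$. If $\bs(\Gamma)\leq\ell$
or $\tw(\Gamma)\leq w$, then $[m]$ has a partition $P_1,\ldots,P_q$ with
$\ell\leq|P_i|\leq3\ell$ and
\[
\sum_ik_{P_i}\geq k-2q(w+1).
\]
\end{lemma}

\begin{proof}
If $\bs(\Gamma)\leq\ell$, merge connected components greedily into pieces of
size in $[\ell,2\ell)$, and add the remainder to the last piece. Then
$D=\bigoplus_iD_{P_i}$.

If $\tw(\Gamma)\leq w$, take a rooted tree decomposition of width at most $w$.
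By duplicating bags, we may assume that each node has at most two children, and
that each $y_i$ is assigned to its own node, whose bag contains it. As long as
more than $3\ell$ assigned variables remain, cut off a minimal rooted subtree
with at least $\ell$ of them; it has fewer than $2\ell$. We obtain $q$ parts by
cutting $q-1$ edges. Let $P_i$ be the set of variables assigned to part $i$.

Let $\partial_i$ be the set of vertices that occur both in a bag of part $i$
and in a bag outside it. Each of them lies in both end bags of a cut edge
incident to part $i$, so $\sum_i|\partial_i|\leq2q(w+1)$. Call the other
vertices that occur in part $i$ \emph{private} to $i$.

Let $M$ be the coefficient matrix of $\Gamma$. Then $D$ consists of the row
combinations $uM$ that vanish on the auxiliary variables. Let $u^i$ be the
restriction of $u$ to the constraints private to $i$. For each $i$ and each
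vertex of $\partial_i$, we impose one linear condition on $u$: if the vertex is
a constraint, $u$ must vanish on it; if it is a variable, $u^iM$ must vanish on
it. The elements $uM$ of $D$ that can still be obtained form a subspace of
codimension at most $2q(w+1)$.

Under these conditions $u=\sum_iu^i$, and $u^iM$ is supported on variables
private to $i$. These supports are disjoint, so each $u^iM$ vanishes on the
auxiliary variables. Hence $u^iM\in D_{P_i}$, and the subspace lies in
$\bigoplus_iD_{P_i}$.
\end{proof}

\subsection{Optimality of block size and treewidth}

We shall use a standard estimate. If $p\in[\gamma,1-\gamma/2]$, $n$ is large
enough and $0\leq z\leq pn/2$, then
\begin{equation}\label{eq:reverse}
\Pr\big(\mathrm{Bin}(n,p)\leq pn-z\big)\geq c\,e^{-Cz^2/n}.
\end{equation}
Indeed, by Stirling's formula each value $0<j<n$ has probability at least
$(2n)^{-1/2}\exp\big(-\frac{(j-pn)^2}{np(1-p)}\big)$, and we can sum over the
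$\lfloor\sqrt n\rfloor$ largest integers $j\leq pn-z$.

\begin{theorem}[lower bound]\label{th:lower}
Assume \eqref{eq:range}, and fix $\alpha,\beta>1$ and $\delta<\frac12$. There
is a constant $\varepsilon>0$ such that every $(\alpha,\beta,\delta)$-decision
scheme for $(m,s,d)$ satisfies
\[
\Pr\big(\bs(\Gamma)>\varepsilon B^*\text{ and }
\tw(\Gamma)>\varepsilon w^*\big)\geq\tfrac12-\delta.
\]
This holds even if the scheme is only required to be correct on cosets of
linear codes of distance $d$.
\end{theorem}

\begin{proof}
We take $\gamma_0$ so small that $r\leq\gamma/72$. Let
$\eta=(\frac12-\delta)/3$, $b=\lceil\log(1/\eta)\rceil$ and
$\zeta=\eta^{-1/2}$. We use two random instances.

The first, $S_0$, is a uniform affine subspace of dimension
$s_0=\lceil s-\alpha\rceil-1$. It fails to have distance $d$ with probability
at most $2^{2rm+s_0-m}\leq\eta$. By Chebyshev's inequality, it misses a fixed
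set of density $2^{-k}$ with probability at most $2^{k-s_0}$.

For the second, let $F\subseteq[m]$ contain each index independently with
probability
\[
p=R+2r+\zeta/\sqrt m\in[\gamma,1-\gamma/2].
\]
Let $S_1$ be a uniformly random translate of the space of words of $\Code$
supported in $F$. It has distance $d$ and dimension at least $|F|-2rm$. By
Chebyshev's inequality, $|S_1|>2^{s+\beta}$ with probability at least $1-\eta$.

For a fixed system $\Gamma$, define
\begin{align*}
\mathrm{err}(\Gamma)={}&
\Pr\big(S_0\text{ has distance $d$ and meets }\Sol(\Gamma)\big)\\
&+\Pr\big(|S_1|>2^{s+\beta}\text{ and $S_1$ misses }\Sol(\Gamma)\big).
\end{align*}
A decision scheme has $\E[\mathrm{err}(\Gamma)]\leq2\delta$. We show that
$\mathrm{err}(\Gamma)\geq1-3\eta=\frac12+\delta$ whenever
$\bs(\Gamma)\leq\varepsilon B^*$ or $\tw(\Gamma)\leq\varepsilon w^*$. Such
systems then have probability at most
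$2\delta/(\frac12+\delta)\leq\frac12+\delta$, which proves the theorem.

If $\Gamma$ is unsatisfiable, the second term of $\mathrm{err}(\Gamma)$ is at
least $1-\eta$. If $k\leq s_0-b$, the first term is at least $1-2\eta$. So
assume $k>s_0-b$. Apply Lemma~\ref{lem:split} with
$\ell=\lceil\varepsilon B^*\rceil$ and $w=\varepsilon w^*$. For fixed
$\varepsilon\leq\frac14$, both $\ell$ and $w$ tend to infinity with $m$, and we
have $w\leq r\ell$ and $\ell\leq2\varepsilon B^*\leq m$.

Let $\mathcal E_i$ be the event $|F\cap P_i|\leq k_{P_i}-b$. On $S_1$, a basis
of $D_{P_i}$ takes at most $2^{|F\cap P_i|}$ of its $2^{k_{P_i}}$ possible
values, and the translation shifts these values uniformly. So, given any $F$
for which some $\mathcal E_i$ holds, $S_1$ meets $\Sol(\Gamma)$ with
probability at most $2^{-b}\leq\eta$. It remains to prove that
\begin{equation}\label{eq:some}
\Pr\Big(\bigcup_i\mathcal E_i\Big)\geq1-\eta.
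\end{equation}

The event $\mathcal E_i$ says that $|F\cap P_i|$ is at most its mean minus
$e_i$, where $e_i=p|P_i|-k_{P_i}+b$. Since $q\geq m/(3\ell)$,
\[
\frac1q\sum_ie_i\leq3\ell(p-R)+2(w+1)+O(1)\leq9r\ell+3\zeta\sqrt\ell.
\]
If some $e_i\leq-\zeta\sqrt\ell$, then \eqref{eq:some} follows from Chebyshev's
inequality, because $|F\cap P_i|$ has variance at most $3\ell/4$. Otherwise all
the numbers $e_i+\zeta\sqrt\ell$ are positive. By Markov's inequality, at least
$q/2$ indices then satisfy
\[
e_i\leq18r\ell+7\zeta\sqrt\ell\leq\gamma\ell/2.
\]
For each of them, \eqref{eq:reverse} and $r^2\ell\leq2\varepsilon\Lambda$ give
$\Pr(\mathcal E_i)\geq c\,(2Q)^{-C\varepsilon}$, where $c$ and $C$ do not
depend on $\varepsilon$. Moreover, $q/2\geq m/(6\ell)\geq
Q/(12\varepsilon\Lambda)$. So, if $C\varepsilon\leq\frac12$,
\[
\sum_i\Pr(\mathcal E_i)\geq\frac c{12\varepsilon}\cdot
\frac Q{\sqrt{2Q}\,\log(2Q)}.
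\]
The last fraction is bounded away from $0$ for $Q\geq1$. Hence the sum exceeds
$\ln(1/\eta)$ when $\varepsilon$ is small enough. The events $\mathcal E_i$ are
independent, so \eqref{eq:some} follows.
\end{proof}

By Corollary~\ref{cor:upper} and Theorem~\ref{th:lower}, the optimal block size
is $\Theta(B^*)$ and the optimal treewidth is $\Theta(w^*)$. This is true both
in the worst case and in expectation over $\Gamma$.

\subsection{The cost of the variance criterion}

Feasibility in the sense of \cite{BG19} requires $\var(T)<\mu_s^2$ whenever
$|S|>2^{s+\beta}$. We now show that no unbiased distribution of sublinear
treewidth achieves this on all sets of distance $d$. In particular, the proof
of Theorem~\ref{th:upper} could not have used $T$ in place of $T'$.

\begin{theorem}[variance barrier]\label{th:variance}
Assume \eqref{eq:range} and fix $\beta>1$. There is $c>0$, depending only on
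$\gamma$, with the following property. For every unbiased distribution that is
supported on systems with $\tw(\Gamma)\leq cm$, some $S$ of distance $d$ has
$|S|>2^{s+\beta}$ and
\[
\var(T)\geq2^{cm}\mu_s^2.
\]
\end{theorem}

\begin{proof}
Let $\tau\leq\gamma/8$ be a positive constant, chosen below in terms of
$\gamma$, and take $\gamma_0$ so small that $2r\leq\tau$. Choose $p<\frac12$
with $pm$ an integer and $H(p)=R+2\tau+o(1)$. Then $p$ lies in a compact
subinterval of $(0,\frac12)$ that depends only on $\gamma$. Some coset of
$\Code$ contains at least $\binom m{pm}2^{-\tau m}>2^{s+\beta}$ vectors of
weight $pm$. Let $S'$ be obtained from the set of these vectors by a uniformly
random permutation of the coordinates, and let $S$ be a uniformly random
translate of $S'$.

We claim that every fixed satisfiable $\Gamma$ with $\tw(\Gamma)\leq\tau m$ and
$k\leq s+\tau m$ satisfies
\begin{equation}\label{eq:second}
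\E_S[T^2]\geq2^{\tau m}\,2^{-k-s}|S|^2.
\end{equation}
If $k<s-\tau m$, this follows from $\E_S[T^2]\geq\E_S[T]^2=2^{-2k}|S|^2$.
Otherwise, apply Lemma~\ref{lem:split} with $\ell=\lceil m/6\rceil$, so that
$q\leq6$. Some piece $P$, of size $n\in[m/6,m/2+3]$, has
$k_P\geq Rn-14\tau m$.

Fix $S'$, and let $x,x'$ be independent and uniform on it. Averaging over the
translation alone gives
\begin{align*}
\E[T^2]&=2^{-k}|S|^2\Pr\big(g(x)=g(x')\text{ for all }g\in D\big)\\
&=2^{-2k}|S|^2\sum_{g\in D}\E\big[(-1)^{g(x)}\big]^2
\ \geq\ 2^{-2k}|S|^2\,2^{k_P}\Pr(x_P=x'_P).
\end{align*}
For the inequality we kept only the forms $g\in D_P$. Their terms add up to
$2^{k_P}$ times the probability that all of them agree on $x$ and $x'$.

Let $u>0$ be a small constant and $j=\lfloor(p-u)n\rfloor$. Over the random
permutation, the expected fraction of $S'$ that has weight $j$ on $P$ is
\[
\vartheta=\binom nj\binom{m-n}{pm-j}\Big/\binom m{pm}\geq2^{-Cu^2m-o(m)}.
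\]
Indeed, up to $o(m)$ its logarithm is
$nH(p-u)+(m-n)H\big(p+\frac{un}{m-n}\big)-mH(p)$, and here the terms linear in
$u$ cancel. By the Cauchy--Schwarz and Jensen inequalities, the expectation of
$\Pr(x_P=x'_P)$ is at least $\vartheta^2/\binom nj$. By concavity,
$\binom nj\leq2^{n(H(p)-uH'(p))}$. Altogether,
\[
\E_S[T^2]\geq2^{-2k}|S|^2\,2^{(uH'(p)/6-2Cu^2-16\tau-o(1))m}.
\]
As $H'(p)$ is bounded away from $0$, we can choose first $u$ and then $\tau$,
both depending only on $\gamma$, so that $uH'(p)/6-2Cu^2\geq20\tau$. Since
$k\leq s+\tau m$, this proves \eqref{eq:second}.

The distribution is unbiased, so $\E_\Gamma[2^{-k}]=2^{-s}$, where
unsatisfiable systems count as $0$. The systems with $k>s+\tau m$ contribute at
most $2^{-s-\tau m}$ to this mean. Averaging \eqref{eq:second} over $\Gamma$
therefore gives $\E_S\E_\Gamma[T^2]\geq2^{\tau m-1}\mu_s^2$. Some fixed $S$
attains this bound, and the theorem follows with $c=\tau/2$.
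\end{proof}

\subsection{Small distances and encodings}

Let $d_0$ be the least $d$ with $r\geq m^{-1/2}$. Then
$d_0=\Theta(\sqrt m/\log m)$, and $Q=\Theta(1)$ at $d=d_0$. A decision scheme
for a smaller distance is also one for $d_0$, so Theorem~\ref{th:lower} has the
following consequence.

\begin{corollary}\label{cor:small}
Let $\gamma\leq s/m\leq1-\gamma$ and $d\leq d_0$. Every
$(\alpha,\beta,\delta)$-decision scheme for $(m,s,d)$ has
$\bs(\Gamma)=\Omega(m)$ and $\tw(\Gamma)=\Omega(\sqrt m)$ with probability at
least $\frac12-\delta$.
\end{corollary}

For formulae of unknown distance, \cite{BG19} suggests adding equations $z=yG$,
where $G$ generates a code of known distance, and then placing the random
constraints on $z$. The two sets of equations together form an XOR system with
auxiliary variables $z$. Corollary~\ref{cor:small} applies to this system with
$d=1$, however $G$ is chosen. So the logarithmic block size and treewidth of
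Section~\ref{sec:three} cannot be obtained for general formulae by linear
encoding, once the encoding equations are counted.

\section{Conclusion}\label{sec:five}

At constant rate, minimum distance starts to reduce the block size of XOR
constraints when it exceeds the order $\sqrt m/\log m$. When it is linear, it
brings both block size and treewidth down to $\Theta(\log m)$. The variance of
the number of surviving models reveals none of this. Our results are
asymptotic, and we have not optimized the constants or run experiments. The
case $s=o(m)$ is not covered.

Earlier work on sparse hashing concerns the density of the constraints. The
bound of \cite{BG19} extends that of \cite{EGSS14}. That length $O(\log m)$
suffices at constant rate, with no assumption on distance, is known
\cite{BG13,AD16,ZCSE16}; see also \cite{AT17,MA20}. Bogdanov and Guo
\cite{BG13} also prove a matching lower bound on sparsity for randomness
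extraction. Theorem~\ref{th:upper} keeps this length and adds the
decomposition.

Hashing randomly chosen blocks separately has been proposed by Ng et
al.~\cite{NKPWL23} for sources that arise in quantum cryptography. They make no
assumption on distance, and the splitting costs them some entropy. The idea
that a random set of coordinates inherits the entropy rate of a source is due
to Nisan and Zuckerman \cite{NZ96} and was sharpened by Vadhan \cite{Vad04}.
The chain-rule weights of Lemma~\ref{lem:boundary} and of \eqref{eq:kraft} come
from that line of work. The ring distribution is a random band matrix, and the
rank of such matrices has been studied in coding and in data structures.
Studholme and Blake \cite{SB10} consider nearly square matrices with bands of
width about $\sqrt m$. Dietzfelbinger and Walzer \cite{DW19} obtain full rank
with width $O(\epsilon^{-1}\log m)$ when an $\epsilon$ fraction of the columns
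is spare. In our setting the set of models is an arbitrary code, only a
constant number of bits is spare, and the distance supplies the missing slack.
Finally, Lemma~\ref{lem:surplus} is an entropy form of the Singleton and
Hamming bounds, Lemma~\ref{lem:core} is a drift argument in the style of
\cite{Haj82}, and Lemma~\ref{lem:split} is a form of the cut-set bound for
codes on graphs \cite{For01}.

\end{document}
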